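# The Price of Mobility in Byzantine-Tolerant Distributed Learning over Tiered Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hierarchical gradient codes such as TiBroco tolerate Byzantine devices and edge servers (ESs) with constant redundancy, while each ES uploads one vector. In this paper, we determine how much of this survives when devices change cells at random and ESs do not coordinate. We study exact recovery with $L$ cells, $n=Lf$ devices, and fixed numbers of Byzantines including at least one ES. Each ES knows only its own devices and uploads $\rho$ vectors. Our lower bounds cover every data placement and all generically smooth encoders. If devices land in independent uniform cells, $f\ge24\ln n$ and $\rho\le f$, the best speedup falls from order $Lf$ to $\rho L+f$, up to logarithmic factors. For fixed $L$, any fixed mobility matrix with positive diagonal, and $\rho$ between an explicit constant and $n^{o(1)}$, the optimal redundancy is $(c^*+o(1))\ln n$ with an explicit $c^*$. Under uniform mobility with $L\ge n^{\Omega(1)}$, one preliminary exchange of identities and coefficients restores constant redundancy.**

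## I. Introduction

Gradient coding protects distributed learning by computing each partial gradient several times [2], [3]. TiBroco [1] brings this idea to networks where devices report to edge servers (ESs), which report to a parameter server (PS). With disjoint cells, it withstands $b_1$ Byzantine devices and $b_2$ Byzantine ESs using $(2b_1+1)(2b_2+1)$ copies of each data partition. Each ES compresses its whole cell into one vector.

However, the code is designed for a known assignment of devices to cells. When devices move, [1] suggests redistributing the data or passing each displaced gradient back to its original ES. Both remedies transfer large objects. Could a better code, designed once, absorb the movement? We show that in general it cannot.

**Main contributions.** We study exact recovery by one-shot schemes with generically smooth encoders, for fixed $b_1\ge0$ and $b_2\ge1$.

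- When each device jumps to a uniform cell with probability $p$ and $f\ge24\ln n$, we determine the optimal redundancy within a factor $O(\ln^2n)$ (Theorems 1 and 2). For example, with $p=1$, $\sqrt n$ cells and one vector per ES, the redundancy must be $\Omega(\sqrt n/\ln^2n)$.
- For a fixed set of cells and a general mobility matrix with positive diagonal, we find the exact coefficient of $\ln n$ in the optimal redundancy, for uploads between a constant and $n^{o(1)}$ vectors (Theorem 3).
- In the jump model with $L\ge n^{\Omega(1)}$, constant redundancy returns if the ESs first report which devices they hear (Theorem 4). The loss in this regime is therefore caused by the lack of coordination.

**Related works.** The trade-off between computation and communication for linear gradient codes is known for one tier [4]. Two-tier trade-offs are derived in [5]–[7], and [6], which includes adversaries at both tiers, is the closest to our setting. These works fix the clusters in advance and express their converses through replica counts. Replica counting also applies to coordinated schemes, so by Theorem 4 it cannot yield our $\sqrt n$-type bound.

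Coded gradient aggregation [8], [9] handles changing links without data replication. In [9], the master collects the link pattern and returns it to all helpers, and Section IV borrows this step. The difficulty of summing duplicated values is familiar from sensor networks [10]. Communication lower bounds under crashes and under random input allocation appear in [11] and [12]. Our problem differs in that the designer chooses the replication, and we bound how much is needed.

Two of our tools are classical. Differentiating real-valued protocols goes back to Abelson [13], and our exchangeability arguments are variants of the sampling lemma [14].

**Notations.** We write $[n]=\{1,\dots,n\}$. For subspaces $X,Z$, let $\dim(X\mid Z)=\dim(X+Z)-\dim Z$. This is monotone and subadditive in $X$, and $\dim(X\mid Z)\le\dim(X\mid Z')+\dim(Z'\mid Z)$. Implied constants may depend on parameters declared fixed.

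## II. Coded Distributed Learning with Mobile Devices

### A. Background: Two-Tier Gradient Coding

The dataset has $k$ partitions with gradients $\mathbf g_1,\dots,\mathbf g_k\in\mathbb R^d$, collected in $\mathbf G$. The PS wants $\mathbf g=\sum_j\mathbf g_j$. There are $L$ cells, each with one ES, and each cell is the *home* of $f$ devices. Put $n=Lf$.

Partition $j$ is stored on a set $S_j$ of devices, and each device stores at most $r_w$ partitions. The *redundancy* is $r=nr_w/k$, and the *speedup* is $k/r_w=n/r$.

Up to $b_1$ devices and $b_2$ ESs send arbitrary messages. Device identities are authenticated, as in [1]. Throughout, $b_1\ge0$ and $b_2\ge1$ are fixed, $L>2b_2$, and $N=2b_1+1$. Overlapping cells and computation at the ESs are discussed after Theorem 1.

### B. One-Shot Schemes under Random Association

After the data are placed, each device with home $h$ independently moves to cell $i$ with probability $Q_{hi}$. Let $\sigma$ be the resulting association and $V_i$ the set of devices in cell $i$.

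In the *jump model*, a device jumps with probability $p\in(0,1]$ to a uniform cell, possibly its own, and otherwise stays home. We write

$$q=p(1-1/L),\qquad\kappa=\ln(1/q),$$

so that $q$ is the probability of ending up away from home.

**Definition 1.** *In a one-shot scheme with backhaul $\rho\in\mathbb N$, each device sends its current ES a function of its gradients and its cell. ES $i$ sends the PS the list $V_i$ and a vector in $\mathbb R^{\rho d}$ computed from $V_i$ and the received messages. For each $i$ and $V_i$, when the devices are honest, this vector must be a $C^1$ function of $\mathbf G$ on a dense open set.*

Some regularity is needed, since otherwise one real number could encode everything. The definition admits linear codes that mix coordinates, majority votes, and all semialgebraic encoders. The decoder is unrestricted.

A scheme *succeeds on $\sigma$* if the PS outputs $\mathbf g$ for every $\mathbf G$ and every attack. Let $r^*$ be the infimum of $r$ over all $k$ and all one-shot schemes that succeed with probability at least $1/2$. Our constructions succeed with probability $1-o(1)$. In each of them, a device stores at most one partition and sends its gradient uncoded.

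## III. Theoretical Limits and Code Construction

### A. Fundamental Lower Bound

Our main theorem relates redundancy, backhaul and mobility.

**Theorem 1.** *There is an absolute constant $C$ such that, in the jump model, every one-shot scheme that succeeds with probability at least $1/2$ satisfies*

$$\rho\ge\frac{f\,q^{3r}}{C\,r\ln^2n},\qquad\text{and hence}\qquad r\ge\frac1{6\kappa}\ln\Big(1+\frac{\kappa f}{C\rho\ln^2n}\Big).\tag{1}$$

The idea is that when devices are exchanged between cell $i$ and a discarded cell, no other ES notices. The contribution of ES $i$ to the sum must adapt to each exchange while staying inside one fixed space. We show that this space must be large. Three lemmas prepare the proof.

**Lemma 1.** *Fix a one-shot scheme and $T\subset[L]$ with $1\le|T|\le2b_2$. For each $\sigma$ and $i\notin T$ there is a matrix $\mathbf W_i(\sigma)=[\mathbf W_{i1},\dots,\mathbf W_{ik}]$ with $d\times d$ blocks such that:*

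1. *If the scheme succeeds on $\sigma$, then $\sum_{i\notin T}\mathbf W_{ij}=\mathbf I_d$ for every $j$.*
2. *If $S_j\cap V_i=\emptyset$, then $\mathbf W_{ij}=\mathbf0$.*
3. *The rows of $\mathbf W_i$ lie in a space $\mathcal U_i$ determined by $V_i$.*
4. *They also lie in a space $\mathcal U_{-i}$ determined by $(V_a)_{a\notin T\cup\{i\}}$.*

*All these spaces lie in one space $\mathcal U(\sigma)$ of dimension at most $\rho Ld$.*

*Proof:* Suppose the scheme succeeds on $\sigma$, and $\mathbf G,\mathbf G'$ give the same honest messages outside $T$. Split $T$ into $T_1,T_2$ of size at most $b_2$. On input $\mathbf G$, let $T_1$ send its messages for $\mathbf G'$. On input $\mathbf G'$, let $T_2$ send its messages for $\mathbf G$. The PS receives the same messages, so the two sums agree. Thus the messages outside $T$ determine $\mathbf g$.

The finitely many encoders are all $C^1$ on a common nonempty open set. For each $\sigma$, stack the Jacobians of the encoders outside $T$. Choose a point $\mathbf G_0$ of this set that maximizes the sum of the ranks of these stacks. Rank is lower semicontinuous, so each rank is constant near $\mathbf G_0$.

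By the constant rank theorem, each kernel at $\mathbf G_0$ is the tangent space of a fiber of the messages. On success, $\mathbf g$ is constant on that fiber. Writing $\mathbf C_i(V_i)$ for the Jacobian of ES $i$ at $\mathbf G_0$, we obtain matrices $\mathbf D_i(\sigma)$ with

$$\sum_{i\notin T}\mathbf D_i\mathbf C_i=[\mathbf I_d,\dots,\mathbf I_d].\tag{2}$$

Put $\mathbf W_i=\mathbf D_i\mathbf C_i$ on success and $\mathbf W_i=\mathbf0$ otherwise. Properties 1 and 2 are immediate. Let $\mathcal U_i$ be the row space of $\mathbf C_i$, and let $\mathcal U_0$ be that of the right side of (2). Take $\mathcal U_{-i}=\mathcal U_0+\sum_{a\notin T\cup\{i\}}\mathcal U_a$ and $\mathcal U=\mathcal U_0+\sum_{a\notin T}\mathcal U_a$. ■

For a subspace $\mathcal V\subseteq(\mathbb R^d)^k$ and $J\subseteq[k]$, define

$$Y_j(J)=\{\mathbf y_j:\ \mathbf y\in\mathcal V,\ \mathbf y_{j'}=\mathbf0\text{ for all }j'\in J\setminus\{j\}\}.$$

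**Lemma 2.** $\sum_{j\in J}\dim Y_j(J)\le\dim\mathcal V$.

*Proof:* The projection of $\mathcal V$ onto the blocks in $J$ contains $\bigoplus_{j\in J}Y_j(J)$. ■

**Lemma 3.** *Let $Y$ be a random subspace of $\mathbb R^d$ with finitely many values, and let $Y^{(1)},Y^{(2)},\dots$ be independent copies. There is a fixed subspace $Y^*$ with $\dim Y^*\le2\,\mathbb E\dim Y$ such that, for all $\ell$,*

$$\mathbb E\dim\big(Y^{(1)}\cap\dots\cap Y^{(\ell)}\mid Y^*\big)\le2^{-\ell}d.$$

*Proof:* Let $Y^*$ maximize $\mathbb E\dim(Y\cap X)-\frac12\dim X$ over subspaces $X$. Comparison with $X=0$ gives the first claim. Comparison with any $X\supseteq Y^*$ gives $\mathbb E\dim(Y\cap X\mid Y^*)\le\frac12\dim(X\mid Y^*)$. Apply this successively to $X_0=\mathbb R^d$ and $X_l=(Y^{(l)}\cap X_{l-1})+Y^*$, noting that $X_\ell$ contains the intersection. ■

*Proof of Theorem 1:* Apply Lemma 1 with $T=\{t\}$ for any cell $t$. Every partition must be stored, so $r\ge1$. Put

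$$R=2r,\qquad\lambda=\frac{2R}L,\qquad\beta=\frac1{5(1+\lambda)},\qquad\theta=\frac\beta{r_w}.$$

The number $k'$ of partitions with $|S_j|\le R$ is at least $k/2$. Keep each of them independently with probability $\theta$, and call the kept set $\mathcal J$. Then $\mathbb E|\mathcal J|\le n$. Let $\Omega$ be the set of devices that jump.

**Step 1. Many partitions move entirely.** Let $\mathcal E=\{j\in\mathcal J:S_j\subseteq\Omega\setminus V_t\}$. Each device lies in $\Omega\setminus V_t$ independently with probability $q$. Hence $X=\sum_{j\in\mathcal E}q^{R-|S_j|}\le|\mathcal E|$ has mean

$$\mu=\theta k'q^R\ge\frac{nq^{2r}}{10r(1+4r/L)}\ge\frac{nq^{3r}}{40r},\tag{3}$$

where we used $1+4r/L\le4e^{r/L}\le4q^{-r}$.

By convexity, the covariance of the terms for $j\ne j'$ satisfies

$$\theta^2q^{2R}\big(q^{-|S_j\cap S_{j'}|}-1\big)\le\theta^2q^R\,|S_j\cap S_{j'}|/R.$$

Since $\sum_{j'}|S_j\cap S_{j'}|\le Rr_w$, we get $\operatorname{Var}X\le\mu+\beta\mu\le2\mu$. Therefore

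$$\Pr(|\mathcal E|<\mu/2)\le8/\mu.\tag{4}$$

**Step 2. Partitions interact in small groups.** For $i\ne t$, let $\Gamma_i$ be the bipartite storage graph between $\mathcal J$ and $\Omega\cap(V_i\cup V_t)$. Explore the component of a kept partition, one partition at a time.

Each exploration examines at most $R$ new devices, each present with probability at most $2/L$. Each present device leads to at most $r_w$ unexamined partitions, each kept with probability at most $\theta$. Given the past, the number $\xi$ of newly found partitions thus satisfies

$$\mathbb Ee^\xi\le\exp\big(\lambda(e^{(e-1)\beta}-1)\big)\le e^{2.5\lambda\beta}\le e^{1/2}.$$

A component with more than $z$ partitions requires the first $z$ explorations to find at least $z$ new ones. This has probability at most $e^{-z/2}$. Take $z=\lceil8\ln n\rceil$, and let $\mathcal G$ be the event that every component of every $\Gamma_i$ has at most $z$ partitions. Then $\Pr(\mathcal G^c)\le nL\cdot n^{-4}\le1/9$.

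**Step 3. Shuffling.** To *flip* a component of $\Gamma_i$, move its devices in cell $i$ to cell $t$ and vice versa. An *$i$-shuffle* of $\sigma$ flips each component independently with probability $1/2$. Flips preserve $\Gamma_i$, the space $\mathcal U_{-i}$, and the probability of $(\mathcal J,\Omega,\sigma)$.

Let $u=n^2$, and let $\sigma_{i1},\dots,\sigma_{iu}$ be independent $i$-shuffles of $\sigma$. Given $\mathcal J$, $\Omega$ and the orbit of $\sigma$ under these flips, the associations $\sigma,\sigma_{i1},\dots,\sigma_{iu}$ are i.i.d. Let $Z_{ij}(\sigma)$ be the row space of $\mathbf W_{ij}(\sigma)$. In a sum of i.i.d. subspaces of $\mathbb R^d$, the expected dimension increments are nonincreasing and total at most $d$. Hence

$$\mathbb E\Big[\dim\Big(Z_{ij}(\sigma)\,\Big|\,\sum_{l=1}^uZ_{ij}(\sigma_{il})\Big)\Big]\le\frac d{u+1},\tag{5}$$

and this also holds conditionally on $\mathcal J$.

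**Step 4. Shuffled weights nearly lie in small spaces.** Fix an outcome $(\mathcal J,\Omega,\sigma)$ in $\mathcal G$, and take $\mathcal V=\mathcal U(\sigma)$. Let $\ell=\lceil4\log_2n\rceil$. Draw independent sets $J_1,\dots,J_\ell\subseteq\mathcal E$, including each element independently with probability $\delta=1/(2z\ell)$.

The space $Y_j(J_1)$ does not depend on whether $j\in J_1$. So Lemma 2 gives $\delta\sum_{j\in\mathcal E}\mathbb E\dim Y_j(J_1)\le\rho Ld$. Lemma 3, applied to each $Y_j(J_1)$, gives spaces $Y_j^*$ with

$$\sum_{j\in\mathcal E}\dim Y_j^*\le4z\ell\rho Ld.\tag{6}$$

Fix $i\ne t$ and let $J=\bigcup_lJ_l$. The set $J$ meets the components of $\Gamma_i$ independently, each with probability at most $1/2$. We can therefore couple $J$ with an $i$-shuffle $\sigma'$ that flips every component met by $J$.

Under $\sigma$, all devices of a partition in $J$ jumped and avoided cell $t$. Under $\sigma'$, they therefore avoid cell $i$. By properties 2 and 4, the rows of $\mathbf W_i(\sigma')$ vanish on $J$ and lie in $\mathcal U_{-i}(\sigma')=\mathcal U_{-i}(\sigma)\subseteq\mathcal V$. Thus $Z_{ij}(\sigma')\subseteq Y_j(J)\subseteq\bigcap_lY_j(J_l)$, and

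$$\mathbb E_{\sigma'}\dim\big(Z_{ij}(\sigma')\mid Y_j^*\big)\le2^{-\ell}d\qquad(j\in\mathcal E).\tag{7}$$

**Step 5. Counting dimensions.** Let $\mathcal A$ be the event that $\mathcal G$ holds and the scheme succeeds. On $\mathcal A$, property 1 gives $\sum_{i\ne t}Z_{ij}(\sigma)=\mathbb R^d$. So, for $j\in\mathcal E$,

$$d\le\dim Y_j^*+\sum_{i\ne t}\sum_{l=1}^u\dim\big(Z_{ij}(\sigma_{il})\mid Y_j^*\big)+\sum_{i\ne t}\dim\Big(Z_{ij}(\sigma)\,\Big|\,\sum_{l=1}^uZ_{ij}(\sigma_{il})\Big).$$

Sum over $j\in\mathcal E$ and take expectations on $\mathcal A$. For the last term, first extend the sum to $\mathcal J$ and drop the restriction to $\mathcal A$. Then (5)–(7) give

$$\mathbb E\big[|\mathcal E|\mathbf1_{\mathcal A}\big]\le4z\ell\rho L+nL\Big(u2^{-\ell}+\frac1{u+1}\Big)\le4z\ell\rho L+2.$$

If $\mu\ge64$, then by (4) the left side is at least $\frac\mu2(\frac12-\frac19-\frac18)\ge\mu/8$. In either case $\mu=O(\rho L\ln^2n)$, and (3) gives the first inequality in (1). The second follows from $1+xe^x\le e^{2x}$ with $x=3\kappa r$. ■

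The proof never uses the locations of the devices that do not jump. These may therefore broadcast to any fixed sets of ESs, as in the overlapping cells of [1]. If each ES also computes $r_s<k/L$ partitions, we apply the proof to $k-Lr_s$ partitions that no ES computes. Then (1) holds with $r=nr_w/(k-Lr_s)$.

### B. Coding Schemes Approaching the Bound

Two simple codes nearly meet (1). The first repeats the data until enough copies stay home. The second lets the PS decode every partial gradient.

**Theorem 2.** *In the jump model with $f\ge24\ln n$ and $n$ sufficiently large,*

$$r^*=O\Big(\min\Big\{1+\frac{\ln n}\kappa,\ \frac f\rho+\ln n\Big\}\Big).\tag{8}$$

*Proof:* **Code 1.** Let $m=N\lceil3\ln n/\kappa\rceil$. We may assume $m\le f$, since otherwise Code 2 gives $r=O(f)=O(m)$. Form $\lfloor L/(2b_2+1)\rfloor$ disjoint teams of $2b_2+1$ cells. Give each team $\lfloor f/m\rfloor$ partitions, each stored on $m$ home devices in every cell of the team. Then $r=O(m)$.

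Split each set of $m$ copies into $N$ equal groups. A group leaves home entirely with probability at most $n^{-3}$. With probability at least $1-n^{-2}$, every ES in a team thus hears at least $N$ copies of each of the team's partitions. It takes majorities and sends their sum. The PS takes a majority within each team and adds the results.

**Code 2.** We may assume $\rho\le f/2$. Since $\mathbb E|V_i|=f$, the Chernoff bound gives $|V_i|\ge f/2$ for all $i$ with probability at least $1-n^{-2}$. If $\rho L$ is below a sufficiently large constant, take $k=1$ and vote at both tiers, so that $r=n=O(f/\rho)$.

Otherwise, put $w=\lfloor f/(2\rho)\rfloor$ and $M=\rho(L-2b_2)-2b_1=\Omega(\rho L)$. Let

$$k=\Big\lfloor\min\Big\{\frac M2,\ \frac{wM}{(4b_1+4b_2+8)\ln n}\Big\}\Big\rfloor.$$

Give each device an independent uniform partition. Since $wM=\Omega(n)$, we have $r=O(f/\rho+\ln n)$.

Assign algebraically independent real coefficients to the devices. Each ES divides its $\rho w$ lowest-numbered devices, in order, into $\rho$ *slots* of size $w$. It sends the weighted sum of each slot.

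Fix $\sigma$, and delete the slots of $2b_2$ ESs and $2b_1$ further slots. The remaining $M$ slots determine $\mathbf G$ whenever the partitions can be matched to distinct slots that contain them. Indeed, the corresponding minor is then a nonzero integer polynomial in the coefficients.

If no matching exists, Hall's theorem gives $a\le k$ partitions confined to $a-1$ of the remaining slots. At least $wM/2$ devices then avoid these partitions. This has probability at most

$$\sum_{a\ge1}n^{2a}e^{-awM/(2k)}\le2n^{-2b_1-2b_2-2}.$$

There are at most $n^{2b_1+2b_2}$ deletion patterns. By averaging, some fixed placement handles all of them with probability $1-O(n^{-2})$ over $\sigma$.

The PS finds gradients consistent with all slots except those of $b_2$ ESs and $b_1$ further slots. The true gradients qualify. Any other solution agrees with them on the slots left by one of the above deletions, and so equals them. ■

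Comparing (1) and (8), and using $r\ge1$ and $\ln(1+y)\ge\frac12\min\{y,1\}$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *The bound (8) is within a factor $O(\ln^2n)$ of $r^*$.*
2. *If $\kappa f/\rho\ge n^\epsilon$ for a fixed $\epsilon>0$, then $r^*=\Theta(1+\ln n/\kappa)$.*
3. *If $p=1$ and $\rho\le f$, the optimal speedup is $\Omega((\rho L+f)/\ln n)$ and $O(\rho L\ln^2n+f)$.*

For the last part, note that $L-1\le1/\kappa\le L$ when $p=1$. With static devices, the gains of the two tiers multiply to give a speedup of order $Lf$. With fully mixed devices they only add, up to logarithmic factors.

### C. Optimal Load for a Fixed Set of Cells

We now allow general mobility, including moves to neighboring cells only. Call $T\subset[L]$ *dominating* if $|T|=2b_2$ and $\sum_{i\in T}Q_{hi}>0$ for every $h$. For a cell $i$ outside some dominating set, define

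$$\psi_i(\mathbf x)=\sum_{h=1}^Lx_h\ln\frac1{1-Q_{hi}}.$$

A partition with $x_h$ copies at each home $h$ misses cell $i$ with probability $e^{-\psi_i(\mathbf x)}$. Let $\mathcal X$ consist of the vectors $\mathbf x\ge\mathbf0$ such that every dominating $T$ has some $i\notin T$ with $\psi_i(\mathbf x)\ge1$. Put

$$c^*=L\cdot\inf\big\{\max_hx_h:\mathbf x\in\operatorname{conv}\mathcal X\big\}.\tag{9}$$

**Theorem 3.** *Fix $L$ and a stochastic matrix $\mathbf Q$ with positive diagonal. Let $f\to\infty$ and $(2b_1+2)L+1\le\rho\le n^{o(1)}$. If no dominating set exists, then $r^*=O(1)$. Otherwise $0<c^*<\infty$ and*

$$r^*=(c^*+o(1))\ln n.$$

*Proof:* The positive diagonal makes $\mathcal X$ nonempty. If a dominating set exists, then $\sum_hx_h$ is bounded away from zero on $\mathcal X$, so $c^*>0$. Fix $\eta\in(0,1/10)$.

**Step 1. Construction.** By Carathéodory's theorem, some convex combination $\sum_{a=1}^{L+1}\pi_a\mathbf x^{(a)}$ of points of $\mathcal X$ has all coordinates at most $(c^*+\eta)/L$. Divide the partitions into classes in the proportions $\pi_a$, up to rounding.

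At each home $h$, store each partition of class $a$ on $\lceil(1+\eta)x^{(a)}_h\ln n\rceil$ devices and on $N$ numbered spare devices. The largest feasible $k$ gives $r\le(1+\eta+o(1))(c^*+\eta)\ln n$. If no set is dominating, use only the spares, so that $r=O(1)$.

Call ES $i$ an *anchor* of class $a$ if $\psi_i$ is defined and $\psi_i(\mathbf x^{(a)})\ge1$. An anchor hears fewer than $N$ copies of a given partition of its class with probability $O(n^{-1-\eta}\ln^{N-1}n)$. Call an association of positive probability *good* if this never happens. Then $\sigma$ is good with probability $1-o(1)$.

Each ES sends the majority-decoded sum of each class it anchors. For every $h\in[L]$ and $l\in[N]$, it also sends the sum of its messages from the $l$-th spares with home $h$.

Suppose two executions with good associations give the PS the same messages. Choose $T$ of size $2b_2$ containing the Byzantine ESs of both.

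- If $T$ is dominating, each class has an anchor outside $T$. This anchor reports the true class sum in both executions.
- Otherwise, the devices of some home $h$ never enter $T$. For some $l$, its $l$-th spares are honest in both executions. The corresponding vectors sent from outside $T$ add up to $\mathbf g$ in both.

In either case the two sums agree, so the PS can decode.

**Step 2. Reduction to disjoint partitions.** For the converse, assume $r\le(c^*+1)\ln n$ and put $\Lambda=(c^*+1)/\eta$. At most $\eta k$ partitions have more than $\Lambda\ln n$ copies. The *profile* of a partition lists its numbers of copies at each home. Call a partition *weak* if it has at most $\Lambda\ln n$ copies and its profile lies outside $((1-5\eta)\ln n)\mathcal X$.

It suffices to show that at most $\eta k$ partitions are weak for large $n$. Averaging the profiles of the remaining partitions then gives $fr_w\ge(1-2\eta)(1-5\eta)k(c^*/L)\ln n$. Hence $r\ge(1-7\eta)c^*\ln n$.

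Suppose instead that more than $\eta k$ partitions are weak, for infinitely many $n$. There are $n^{o(1)}$ possible profiles. Each weak partition shares devices with at most $\Lambda r_w\ln n$ others, and $k/r_w=n^{1-o(1)}$. We can thus greedily select $n^{1-o(1)}$ weak partitions with a common profile and disjoint device sets.

By weakness, there is a dominating $T$ such that a selected partition misses any given cell $i\notin T$ with probability at least $n^{-1+5\eta}$. Apply Lemma 1 to this $T$.

**Step 3. Short paths between types.** The *type* of a selected partition is the matrix whose $(h,i)$ entry counts its devices with home $h$ in cell $i$. The types are i.i.d. and take $n^{o(1)}$ values. A type is *common* if its probability is at least $n^{-1+2\eta}$. Two types are *$i$-adjacent* if they agree in column $i$, or agree in all columns outside $T\cup\{i\}$.

We claim that there is a type $\tau^*$ with the following property. For every $i\notin T$, a path of $O(1)$ successively $i$-adjacent common types joins $\tau^*$ to a type whose column $i$ is zero.

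Fix $i$, and apply the following two moves alternately to the devices of one partition.

- Each device in $T\cup\{i\}$ redraws its cell from its row of $\mathbf Q$, conditioned on $T\cup\{i\}$.
- Each device outside cell $i$ redraws its cell from its row of $\mathbf Q$, conditioned on avoiding $i$.

Both moves preserve the association law and lead to $i$-adjacent types. A device with home $h$ can reach any fixed $t\in T$ with $Q_{ht}>0$ in one pair of moves, from every start. By Doeblin's condition, its law converges to its row of $\mathbf Q$.

After a constant number of moves, the device therefore avoids $i$ with probability at least $e^{-\eta/\Lambda}(1-Q_{hi})$. From every start, the final type thus has zero column $i$ with probability at least $n^{-1+4\eta}$.

From a stationary start, the walk meets an uncommon type with probability at most $n^{-1+2\eta+o(1)}$. By Markov's inequality, some start makes this conditional probability smaller than $n^{-1+4\eta}$ for all $i\notin T$ simultaneously. Its type $\tau^*$ proves the claim.

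**Step 4. Small rank propagates.** By the Chernoff bound, with probability $1-o(1)$ every common type occurs at least $n^\eta$ times. Condition on a histogram of types with this property under which the success probability is at least $1/3$.

Let $\alpha_i(\tau)=\mathbb E[\operatorname{rank}\mathbf W_{ij}]/d$, where $j$ is a uniform selected partition of type $\tau$. Lemma 1 gives

$$\sum_{i\notin T}\alpha_i(\tau^*)\ge\tfrac13,\qquad\alpha_i(\tau)=0\ \text{ if column }i\text{ of }\tau\text{ is zero}.\tag{10}$$

For distinct $i$-adjacent common types $\tau,\tau'$ and an integer $1\le w\le n^\eta$, we claim that

$$\alpha_i(\tau')\le w\,\alpha_i(\tau)+\frac{\rho L}{w+1}.\tag{11}$$

If the types agree in column $i$, condition on $V_i$ and take $\mathcal V=\mathcal U_i$. Otherwise, condition on $(V_a)_{a\notin T\cup\{i\}}$ and take $\mathcal V=\mathcal U_{-i}$. In both cases $\mathcal V$ is now fixed.

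Let $B$ be the set of selected partitions that agree with $\tau$ in the revealed columns. Given the revealed sets alone, their types are i.i.d. and independent of the other types. They remain exchangeable given the histogram.

Choose $j_0$ uniformly of type $\tau'$ and distinct $j_1,\dots,j_w$ uniformly of type $\tau$. By exchangeability, this is a uniform tuple of distinct elements of $B$. With $J=\{j_0,\dots,j_w\}$, Lemma 2 gives $\mathbb E\dim Y_{j_0}(J)\le\rho Ld/(w+1)$.

The row vectors $\mathbf a$ with $\mathbf a\mathbf W_{ij_l}=\mathbf0$ for all $l\ge1$ form a space of codimension at most $\sum_{l\ge1}\operatorname{rank}\mathbf W_{ij_l}$. Each of them satisfies $\mathbf a\mathbf W_{ij_0}\in Y_{j_0}(J)$. Hence

$$\operatorname{rank}\mathbf W_{ij_0}\le\sum_{l=1}^w\operatorname{rank}\mathbf W_{ij_l}+\dim Y_{j_0}(J),$$

and taking expectations proves (11).

If $\alpha_i(\tau)\le n^{-\gamma}$ for a constant $\gamma\in(0,\eta]$, then (11) with $w=\lfloor n^{\gamma/2}\rfloor$ gives $\alpha_i(\tau')\le n^{-\gamma/3}$ for large $n$. Following the paths of Step 3 backwards, we obtain $\alpha_i(\tau^*)=o(1)$ for every $i\notin T$. This contradicts (10). Letting $\eta\to0$ finishes the proof. ■

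As an example, consider a ring in which a device stays home or moves to either neighbor, each with positive probability. A dominating set exists exactly when $L\le6b_2$. The four-cell ring with $b_2=1$ is therefore on the logarithmic side of the dichotomy.

In the jump model, (9) has the closed form

$$c^*=\frac{2b_2+1}{\kappa+2b_2\kappa_0},\qquad\kappa_0=\ln\frac1{1-p/L}\le\kappa.\tag{12}$$

Indeed, every $T$ of size $2b_2$ is dominating, so at least $2b_2+1$ cells must satisfy $\kappa x_i+\kappa_0\sum_{h\ne i}x_h\ge1$. Adding $2b_2+1$ of these inequalities shows that $\sum_hx_h$ is at least the fraction in (12). Equal weights on $2b_2+1$ cells, averaged over cyclic shifts, attain it.

This constant can exceed what is needed merely to keep copies within reach of honest ESs. For $p=1$, a union bound shows that $(1+o(1))\ln n/\ln(L/(2b_2))$ copies leave $N$ copies of every partition outside every $T$. That suffices if the ESs forward everything. With $L=4$ and $b_2=1$, this is about $1.44\ln n$ copies, whereas (12) requires about $3.48\ln n$.

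## IV. Restoring Constant Redundancy by Exchanging Identities

The forwarding rule of [1] escapes Theorem 1 by using links between ESs. In the jump model, it moves $qf$ gradient vectors per ES on average. In large networks, an exchange whose size is independent of $d$ is enough. The following construction combines the reporting step of [9] with the polynomial code of [4].

**Theorem 4.** *Consider the jump model with $L\ge n^\epsilon$ for a fixed $\epsilon>0$. Suppose each ES first reports $V_i$, and each honest ES then reliably receives at most $|V_i|$ labeled coefficients from the PS. Then redundancy $O(1)$ is achievable with one vector per ES and success probability $1-o(1)$.*

*Proof:* Put $b=b_1+b_2$, $B=2b+b_2$ and $R=2B+\lceil3/\epsilon\rceil$. Store each of $f\lfloor L/R\rfloor$ partitions on $R$ devices with distinct homes. Then $r\le2R$ for large $n$.

The copies of a partition occupy at most $B$ cells with probability at most $L^B(B/L)^{R-B}=O(n^{-3})$. With probability $1-o(1)$, every partition is therefore reported by at least $2b+1$ honest ESs.

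For each $j$, the PS chooses any set $A_j$ of $2b+1$ ESs that report it, and sets

$$P_j(x)=\prod_{a\in[L]\setminus A_j}(1-x/a).$$

It sends $P_j(i)$ to each $i\in A_j$. ES $i$ returns the corresponding weighted sum, using one received copy of each partition.

All but at most $b$ of the returned vectors are evaluations of $\sum_jP_j(x)\mathbf g_j$, which has degree at most $L-2b-1$. Reed–Solomon decoding recovers this polynomial, and its value at $0$ is $\mathbf g$. ■

For $L=f=\sqrt n$, $p=1$ and one vector per ES, this exchange lowers the redundancy from $\Omega(\sqrt n/\ln^2n)$ to a constant.

## V. Conclusion

We quantified the cost of random mobility for one-shot Byzantine-tolerant gradient coding with generically smooth encoders. Under full mixing with $f\ge24\ln n$ and $\rho\le f$, the speedup is $\rho L+f$ up to logarithmic factors. For a fixed set of cells, in the backhaul range of Theorem 3, we found the exact coefficient of $\ln n$ in the optimal redundancy. In the jump model with polynomially many cells, one small exchange restores constant redundancy. The $O(\ln^2n)$ gap in Corollary 1 remains open, and our converses do not cover approximate recovery or arbitrary nonlinear codes over finite alphabets.
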